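# A Short Convergence Proof for the Hybrid PRP–NPRP Conjugate Gradient Method with the Strong Wolfe-Powell Line Search

Claude

*Autonomous unpublished manuscript*

Convergence proofs for conjugate gradient methods of Polak-Ribière-Polyak (PRP) type usually rest on Zoutendijk's series and on estimates over blocks of iterations. We give a short, self-contained proof that uses neither for the hybrid method of Alhawarat, Mamat, Rivaie, and Salleh. If the objective is continuously differentiable, the initial level set is bounded, and the strong Wolfe-Powell conditions hold with $0<\delta<\sigma\le 1/4$, then the method stops at a stationary point or satisfies $\liminf\|g_k\|=0$. The proof shows that, otherwise, one explicit quantity would both tend to $+\infty$ and eventually decrease. It covers the endpoint $\sigma=1/4$ and arbitrary switching between the two formulas of the hybrid, and it does not need a Lipschitz gradient.

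## 1. Introduction

Nonlinear conjugate gradient (CG) methods address the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$. From a starting point $x_1$ they generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\tag{2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{3}$$

where $g_k=g(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and all norms are Euclidean.

Given $0<\delta<\sigma<1$, the strong Wolfe-Powell (SWP) line search [1] accepts $\alpha_k$ when

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{4}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{5}$$

The weak Wolfe-Powell (WWP) line search keeps (4) and replaces (5) with

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{6}$$

The direction $d_k$ is a *descent direction* if $g_k^Td_k<0$. The *sufficient descent condition* asks for a constant $c>0$ such that

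$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k.\tag{7}$$

Three choices of $\beta_k$ concern us here. They are the Fletcher-Reeves (FR) formula [2], the PRP formula [3, 4], and the NPRP formula of Zhang [5]:

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad
\beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad
\beta_k^{\rm NPRP}=\frac{\|g_k\|^2-(\|g_k\|/\|g_{k-1}\|)\,|g_k^Tg_{k-1}|}{\|g_{k-1}\|^2}.\tag{8}$$

Al-Baali [6] proved descent and global convergence of the FR method under the SWP line search with $\sigma<1/2$. Powell [7] showed that the PRP method can fail on a nonconvex function even with exact line searches. Gilbert and Nocedal [8] then proved convergence of a class of methods with $\beta_k\ge0$, including $\beta_k^{\rm PRP+}=\max\{\beta_k^{\rm PRP},0\}$, under (7) and the Wolfe conditions. Dai et al. [9] showed that descent can replace (7) when the line search is SWP. Hager and Zhang [10], in analyzing their own method, shortened the argument of [8], and theirs is the shortest version known to us. These results assume a Lipschitz gradient, and those of PRP type also use a bounded level set. Li et al. [11] removed the Lipschitz condition for a modified formula that keeps the angle between $d_k$ and $-g_k$ away from $\pi/2$.

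Alhawarat et al. [12] combined the PRP and NPRP formulas. Their main result, Theorem 7 of [12], states that $\liminf\|g_k\|=0$ in the PRP case of the hybrid when the level set is bounded and the SWP line search is used with $\sigma\le1/4$. They deduce it from the theorem of [8], using a Lipschitz gradient, and refer the NPRP case to the FR theory. We prove the result directly for the whole hybrid, with a bounded level set and $\sigma\le1/4$ but without the Lipschitz condition.

Section 2 recalls the method and bounds its coefficient. Section 3 contains the convergence proof. Section 4 compares it with earlier proofs, and Section 5 concludes.

## 2. Motivation and the Hybrid Formula

The coefficient introduced in [12] is

$$\beta_k^{\rm PRP^{**}}=\begin{cases}\beta_k^{\rm PRP},&\text{if }\|g_k\|^2>|g_k^Tg_{k-1}|,\\[2pt]\beta_k^{\rm NPRP},&\text{otherwise.}\end{cases}\tag{9}$$

**Algorithm 1** (see [12]).

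*Step 1.* Choose $x_1$ and put $k=1$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Form $d_k$ by (3), with $\beta_k=\beta_k^{\rm PRP^{**}}$ when $k\ge2$.

*Step 4.* Take any $\alpha_k>0$ satisfying (4) and (5), and form $x_{k+1}$ by (2).

*Step 5.* Increase $k$ by one and return to Step 2.

The following bounds hold in both cases of (9). After proving them we never need to distinguish the cases again.

**Lemma 2.** *If $g_{k-1}\ne0$, then $\beta_k=\beta_k^{\rm PRP^{**}}$ satisfies*

$$0\le\beta_k\le\frac{2\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\beta_k\le\frac{\|g_k\|\,\|y_{k-1}\|}{\|g_{k-1}\|^2}.\tag{10}$$

*Proof.* In the first case of (9) the numerator is $\|g_k\|^2-g_k^Tg_{k-1}=g_k^Ty_{k-1}$. It lies in $(0,2\|g_k\|^2)$ and is at most $\|g_k\|\|y_{k-1}\|$.

In the second case the numerator is $\|g_k\|(\|g_k\|-\|p\|)$, where $p$ is the orthogonal projection of $g_k$ onto the line spanned by $g_{k-1}$. It lies in $[0,\|g_k\|^2]$. Since $p$ is the point of that line nearest to $g_k$, we also have $\|g_k\|-\|p\|\le\|g_k-p\|\le\|y_{k-1}\|$. $\square$

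The idea of the convergence proof is as follows. If the gradients stay away from zero, then $\|d_k\|\to\infty$ and consecutive directions become parallel. By (10), $\|d_k\|$ can grow only after a step that is not short. Such a step increases the coordinate of the iterate along the current direction, and this coordinate is bounded. Subtracting a multiple of it from $\ln\|d_k\|$ turns this observation into a contradiction.

## 3. The Global Convergence Properties for $\beta_k^{\rm PRP^{**}}$ with SWP Line Search

Besides the continuous differentiability required in (1), we make one assumption.

**Assumption 1.** The level set $X=\{x\in\mathbb R^n: f(x)\le f(x_1)\}$ is bounded.

Thus $X$ is compact, $f$ is bounded below, and $g$ is uniformly continuous on $X$. Put $\bar\gamma=\max_{x\in X}\|g(x)\|$. For a continuously differentiable function that is bounded below, an SWP step exists along every descent direction [13, Lemma 3.1].

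The next lemma is Al-Baali's induction [6], applied as in [12].

**Lemma 3.** *Let Assumption 1 hold and let $0<\delta<\sigma\le1/4$. Then every $d_k$ formed by Algorithm 1 is a descent direction. Hence the algorithm is well defined, $f(x_k)$ decreases, and $x_k\in X$.*

*Proof.* Put $\rho_k=-g_k^Td_k/\|g_k\|^2$, so that $\rho_1=1$. If $0<\rho_{k-1}<2$, then (3), (5), and (10) give

$$|\rho_k-1|=\frac{\beta_k|g_k^Td_{k-1}|}{\|g_k\|^2}\le2\sigma\rho_{k-1}<1.\tag{11}$$

So $0<\rho_k<2$ for all $k$. The remaining claims follow from the existence of SWP steps and from (4). $\square$

**Theorem 4.** *Let $f$ be continuously differentiable, let Assumption 1 hold, and let $0<\delta<\sigma\le1/4$. Then Algorithm 1 either stops at a stationary point or satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose not. Then $\|g_k\|\ge\gamma>0$ for all $k\ge1$. Put $u_k=d_k/\|d_k\|$ and $e_k=-g_k^Tu_k>0$.

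*(i) The slopes $e_k$ tend to zero.* The line search conditions give

$$\delta\|s_k\|e_k\le f(x_k)-f(x_{k+1})\to0,\qquad(1-\sigma)e_k\le y_k^Tu_k\le\|y_k\|.$$

If $e_k$ stayed away from zero along a subsequence, the first relation would give $s_k\to0$ along it. Uniform continuity would then give $y_k\to0$, contradicting the second relation. Hence $e_k\to0$.

*(ii) The directions become long and turn slowly.* Put $t_k=\|g_k\|/\|d_k\|$ and $q_k=\beta_k\|d_{k-1}\|/\|d_k\|\ge0$. Dividing (3) by $\|d_k\|$ gives

$$u_k+\frac{g_k}{\|d_k\|}=q_ku_{k-1}.\tag{12}$$

Taking norms shows that $|q_k-1|\le t_k$. Taking the inner product with $g_k$ and using (5) shows that

$$\gamma t_k\le\|g_k\|t_k=e_k+q_k\,g_k^Tu_{k-1}\le e_k+(1+t_k)e_{k-1}.\tag{13}$$

Thus $(\gamma-e_{k-1})t_k\le e_k+e_{k-1}$, and $t_k\to0$ by (i). Together with (12), this yields

$$\|d_k\|\to\infty,\qquad q_k\to1,\qquad u_k-u_{k-1}\to0.\tag{14}$$

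*(iii) A decreasing quantity.* By (10), $\beta_k\le\bar\gamma\|y_{k-1}\|/\gamma^2\le2\bar\gamma^2/\gamma^2$. By uniform continuity, there is therefore a $\lambda>0$ such that $\beta_k\le1/2$ whenever $\|s_{k-1}\|\le\lambda$. With $K=2\bar\gamma^2/(\gamma^2\lambda)$, it follows that

$$\beta_k\le\tfrac12+K\|s_{k-1}\|\qquad(k\ge2).\tag{15}$$

Define

$$\Phi_k=\ln\|d_k\|-K\,u_k^Tx_k.\tag{16}$$

Since $\{x_k\}$ is bounded, (14) gives $\Phi_k\to+\infty$.

On the other hand, for large $k$ we have $q_k>0$, hence $\beta_k>0$ and $\|d_k\|/\|d_{k-1}\|=\beta_k/q_k$. Also $u_{k-1}^T(x_k-x_{k-1})=\|s_{k-1}\|$. Therefore

$$\Phi_k-\Phi_{k-1}=\bigl(\ln\beta_k-K\|s_{k-1}\|\bigr)-\ln q_k-K(u_k-u_{k-1})^Tx_k.\tag{17}$$

The first term on the right is at most $-1/2$, by $\ln\beta_k\le\beta_k-1$ and (15). The other two terms tend to zero by (14). So $\Phi_k$ is eventually decreasing, which contradicts $\Phi_k\to+\infty$. $\square$

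Theorem 7 of [12] is the special case in which (9) always selects the PRP formula. Theorem 4 also shows that the practical stopping test $\|g_k\|\le\varepsilon$ is met after finitely many iterations for every $\varepsilon>0$.

## 4. Comparison and Discussions

The proof used in [12] is that of [8, Section 4]. Once descent and the bounds on $\beta_k$ are known, it has four stages.

1. Zoutendijk's condition [14] and (7) give $\sum\|d_k\|^{-2}<\infty$.
2. This gives $\sum\|u_k-u_{k-1}\|^2<\infty$.
3. The recursion for $\|d_k\|^2$ is expanded into a sum of products, which are grouped into blocks. This shows that there are arbitrarily late blocks, of any prescribed length, in which more than half of the steps are long.
4. A block length and a starting index are chosen so that these steps add up to more than the diameter of $X$.

The proof in [10] retains the first two stages. It then bounds the total step length in a block, estimates the products by the arithmetic-geometric mean inequality, and sums the expanded recursion to bound $\|d_k\|$.

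In Theorem 4 the two series are replaced with the limits (14), and the last two stages with the identity (17). No recursion is expanded, and no blocks or products appear.

Several ingredients come from earlier work. Part (i) is the classical argument for Wolfe steps, going back to [1]; see also [11] for its use without a Lipschitz gradient. The slow turning of $u_k$, and the idea of playing it against the boundedness of $X$, are due to Gilbert and Nocedal [8]. Inequality (13) follows the idea of Dai et al. [9] of using (5) at two consecutive iterations in place of (7). The inequality $\ln\beta\le\beta-1$ plays the role of the mean inequality in [10]. For Lipschitz gradients, Theorem 4 could also be deduced from Lemmas 2 and 3 and the results of [9]. Our contribution is the quantity (16), which we have not found elsewhere, together with the shorter proof and weaker smoothness assumption that it allows.

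**Remark 5.** For $\sigma<1/4$, induction in (11) gives $\rho_k\le1/(1-2\sigma)$, and hence (7) with $c=(1-4\sigma)/(1-2\sigma)$. For $\sigma=1/4$ it gives only $\rho_k\ge2^{1-k}$, as does inequality (32) of [12]. We do not claim (7) at this endpoint, where the theorem of [8] would require it. Theorem 4 needs only descent.

The same proof applies beyond the hybrid formula. A method has *Property*$^*$ [8] if, whenever $0<\gamma\le\|g_k\|\le\bar\gamma$ for all $k$, there are $b>1$ and $\lambda>0$ such that $|\beta_k|\le b$ for all $k$, and $|\beta_k|\le1/(2b)$ when $\|s_{k-1}\|\le\lambda$.

**Corollary 6.** *Let $f$ be continuously differentiable, let Assumption 1 hold, and let $0<\delta<\sigma<1$. Consider an infinite iteration (2), (3) with $g_k\ne0$ and $\beta_k\ge0$. Suppose that it has Property$^*$ or satisfies the last inequality of (10), as $\beta_k^{\rm PRP+}$ does. Suppose also that either*

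*(a) every $d_k$ is a descent direction and the SWP conditions hold, or*

*(b) condition (7) and the WWP conditions hold.*

*Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* In both cases (4) keeps the iterates in $X$, and we follow the proof of Theorem 4. Part (i) uses only (4) and (6). Part (ii) is unchanged in case (a). In case (b), replace (13) with $c\gamma t_k\le e_k$, which follows from (7). In part (iii), inequality (15) follows from the last inequality of (10) as before, or from Property$^*$ with $K=b/\lambda$. $\square$

## 5. Conclusion

For continuously differentiable objectives with a bounded initial level set, the hybrid method (9) with the SWP line search and $\sigma\le1/4$ stops at a stationary point or satisfies $\liminf\|g_k\|=0$. The proof consists of two elementary lemmas and a comparison of consecutive values of $\ln\|d_k\|-Ku_k^Tx_k$. Under the descent and line search hypotheses of Corollary 6, it also gives the convergence of PRP+ and of other nonnegative methods with Property$^*$.

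## References

[1] P. Wolfe, "Convergence conditions for ascent methods," *SIAM Review*, vol. 11, no. 2, pp. 226–235, 1969; corrections, vol. 13, no. 2, pp. 185–188, 1971.

[2] R. Fletcher and C. M. Reeves, "Function minimization by conjugate gradients," *The Computer Journal*, vol. 7, no. 2, pp. 149–154, 1964.

[3] E. Polak and G. Ribière, "Note sur la convergence de méthodes de directions conjuguées," *Revue française d'informatique et de recherche opérationnelle*, vol. 3, pp. 35–43, 1969.

[4] B. T. Polyak, "The conjugate gradient method in extremal problems," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, no. 4, pp. 94–112, 1969.

[5] L. Zhang, "An improved Wei-Yao-Liu nonlinear conjugate gradient method for optimization computation," *Applied Mathematics and Computation*, vol. 215, no. 6, pp. 2269–2274, 2009.

[6] M. Al-Baali, "Descent property and global convergence of the Fletcher-Reeves method with inexact line search," *IMA Journal of Numerical Analysis*, vol. 5, no. 1, pp. 121–124, 1985.

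[7] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*, vol. 1066 of *Lecture Notes in Mathematics*, pp. 122–141, Springer, Berlin, 1984.

[8] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, no. 1, pp. 21–42, 1992.

[9] Y. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y.-X. Yuan, "Convergence properties of nonlinear conjugate gradient methods," *SIAM Journal on Optimization*, vol. 10, no. 2, pp. 345–358, 1999.

[10] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, no. 1, pp. 170–192, 2005.

[11] B. Li, T. Ni, and Z. Zhang, "A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient," arXiv:2204.07930, 2022.

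[12] A. Alhawarat, M. Mamat, M. Rivaie, and Z. Salleh, "An efficient hybrid conjugate gradient method with the strong Wolfe-Powell line search," *Mathematical Problems in Engineering*, vol. 2015, Article ID 103517, 2015.

[13] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd edition, Springer, New York, 2006.

[14] G. Zoutendijk, "Nonlinear programming, computational methods," in *Integer and Nonlinear Programming*, J. Abadie, Ed., pp. 37–86, North-Holland, Amsterdam, 1970.
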